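# Large Batches or Quadratic Communication: Limits of Distributed Robust Regression with Unknown Design Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-and-conquer methods for contaminated data compute a robust estimate at each node and fuse the results. We ask how much can be gained by letting the nodes interact freely. The model is Gaussian linear regression with $k$ active variables and an unknown, well-conditioned design covariance. There are $s$ nodes with $b$ observations each, and a fraction $\epsilon$ of all observations may be replaced. Let $k\to\infty$ with $\epsilon$, $s$ and $b/k$ fixed. We prove that every protocol exchanging $o(k^2)$ bits, in any number of rounds and with unlimited local computation, has worst-case squared error of order at least $\min\{\epsilon,\epsilon^{3/2}(k/b)^{1/2}\}$. For large $s$, the pooled data allow order $\epsilon^2$. Conversely, for small $\epsilon$, large $s$ and under conditions that permit local support recovery, two rounds of nearly linear messages come within a factor $O(\log^2(1/\epsilon))$ of $\epsilon^2$ once $b\ge k/\epsilon$. The critical batch size is therefore $k/\epsilon$, up to logarithms of $1/\epsilon$. The lower bound comes from a quadratic communication bound for finding a hidden non-Gaussian direction. It also yields bounds for confidence intervals and for multi-pass streaming with $O(k)$ observations.

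## I. Introduction

Data sets that are too large for one machine are seldom clean enough for least squares. A common response is to store batches at separate nodes, apply a robust estimator to each batch, and merge the outputs at a fusion center. Mozafari-Majd and Koivunen [1] developed this approach for sparse regression, building on split-and-conquer voting [2] and the bag of little bootstraps [3]. Their nodes vote on the support and then send local confidence limits to be averaged. Their consistency theory keeps the dimension fixed, and they list growing dimension as an open direction. Their rule for the batch size does not involve the proportion of outliers.

This leaves a basic question about the architecture. When every batch contains outliers, does splitting lose accuracy, and could more interaction recover it? We show that, with unknown design covariance, the answer depends on how the number of outliers in a batch compares with the number of active variables. If there are more outliers than active variables, voting and averaging are nearly optimal. If there are far fewer, the loss persists until the communication is quadratic in the model size.

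Earlier work falls into three groups. The first designs robust fusion rules [4], often for settings in which entire nodes are corrupted [5], [6]. The lower bounds in [5], [6] concern particular classes of estimators or unrestricted statistical inference.

The second group studies pooled data. Regression depth attains a contamination term of order $\epsilon^2$ in the squared error without knowing the covariance [7]. Diakonikolas, Kong and Stewart [9], using the hidden-direction framework of [8], showed that beating order $\epsilon$ with subquadratically many observations is hard for statistical query algorithms. Further trade-offs appear in [10]. Such results restrict the computation. They do not apply to a node that holds order $k$ observations and can search all directions.

The third group proves communication bounds. Those of [11], [12] for clean data, and of [13] for learning with malicious errors, are at most linear in the dimension per node. Dudeja and Hsu [14] derive trade-offs between passes, memory and sample size for non-Gaussian component analysis with a signal that vanishes as the dimension grows. Low-memory robust algorithms are given in [15], and memory–sample trade-offs for robust mean testing in [16]. We know of no earlier quadratic bound for robust regression or non-Gaussian component analysis that allows a fixed number of nodes, a constant signal and unlimited interaction.

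The contributions are as follows.

- We prove that finding a hidden direction takes $\Omega(d^2)$ bits in dimension $d$, for any fixed number of nodes and any number of rounds. The hidden component is a Gaussian location mixture with bounded centers, mean zero and variance one. Each node holds a sufficiently small multiple of $d$ observations (Theorem 1).
- We deduce the lower bound stated in the abstract, together with a limit on the length of confidence intervals (Theorem 2). Both theorems also allow the number of nodes to grow as a small power of the dimension, at a polynomial loss in the communication bound.
- We adapt known estimators to obtain a two-stage procedure which shows that the batch size $k/\epsilon$ is critical up to logarithms (Theorem 3 and Corollary 1).

Section II gives the models and Section III the procedure. Section IV states the theorems, Section V draws their consequences, and Section VI concludes. The proofs are in the Appendices.

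## II. Overview

### A. Data Model

The clean data are $n=sb$ independent rows

$$y_l^\circ=(x_l^\circ)^T\beta+v_l,\qquad x_l^\circ\in\mathbb R^p. \tag{1}$$

An adversary who knows the parameters and the clean data replaces at most $\epsilon n$ rows. Each of the $s$ nodes stores $b$ of the resulting rows $(x_l,y_l)$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Relative entropy $D$ and mutual information $I$ use natural logarithms.

### B. Assumptions

- The predictors are $N(0,\Sigma)$ with $\frac12I\preceq\Sigma\preceq2I$. The errors are $N(0,\sigma^2)$ with $0<\sigma\le1$, independent of the predictors. Both $\Sigma$ and $\sigma$ are unknown.
- The support $\mathcal S$ of $\beta$ has known size $k$, and $1\le|\beta_j|\le n$ on $\mathcal S$.

The second assumption makes model selection easy. The lower bound holds even if $\mathcal S$ is disclosed.

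### C. Distributed Protocols

The nodes write bits on a public board. The string written so far determines who writes next. Each bit is an arbitrary function of that string and of the writer's data. All these choices may also depend on random coins that are independent of the data.

A *$B$-bit protocol* writes at most $B$ bits in total. The fusion center outputs a function of the final string $\Pi$ and the coins. Neither the number of rounds nor the computation is limited.

### D. The Hidden-Direction Model

Let $V$ be uniform on the unit sphere of $\mathbb R^d$. Each of $s$ nodes holds $b$ rows

$$x_l=\xi_lV+(I-VV^T)g_l,\qquad \xi_l=\zeta_l+\sqrt{1-\lambda}\,g_l'. \tag{2}$$

Here $g_l\sim N(0,I_d)$, $g_l'\sim N(0,1)$, and

$$|\zeta_l|\le R,\qquad \mathbb E\zeta_l=0,\qquad \mathbb E\zeta_l^2=\lambda. \tag{3}$$

The variables $V,g_l,g_l',\zeta_l$ are all independent, and the law of $\zeta_l$ may vary with $l$. Given $V$, every row has mean zero and identity covariance.

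## III. A Two-Stage Robust Procedure

The procedure keeps the vote-then-average architecture of [1] but uses different local estimators. It serves as a statistical benchmark, and its local searches are not computationally efficient. All transmitted coordinates are rounded to multiples of $1/n$.

### A. Stage I: Model Selection

Each node maximizes the sparse regression depth [7], [17],

$$\min_{\|u\|_0\le2k}\ \frac1b\,\#\{l:(y_l-x_l^T\gamma)(x_l^Tu)\ge0\}, \tag{4}$$

over $k$-sparse $\gamma$ with $\|\gamma\|_\infty\le n$. It reports a maximizer.

The set $\hat{\mathcal S}$ consists of the variables that appear in more than half of the reports. The pilot $\tilde\beta$ is a report within distance $1/4$ of more than half of the reports, or the first report if there is none.

### B. Stage II: Robust Estimation

Let $\mathrm{LS}(U)$ be the least-squares estimate from the rows $U$ and the columns $\hat{\mathcal S}$. With absolute constants $C_\omega$ and $c_\omega$ fixed in Appendix C, put $\omega(0)=0$ and

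$$\omega(j)=\frac{C_\omega}{b}\Big(\sqrt{kj\log(eb/j)}+j\log(eb/j)\Big).$$

A set $U$ of at least $(1-c_\omega)b$ local rows is *stable* if every $U'\subseteq U$ with at least $(1-2c_\omega)b$ rows has a unique least-squares estimate and

$$|\mathrm{LS}(U')-\mathrm{LS}(U)|\le2\omega(b-|U'|).$$

Selecting a largest stable set is a regression analogue of the estimators of a clean sample mean in [18], [19].

**Algorithm 1**

1. Run Stage I to obtain $\hat{\mathcal S}$ and $\tilde\beta$.
2. At each node, compute $\mathrm{LS}(U)$ for a largest stable set $U$. Use $\tilde\beta_{\hat{\mathcal S}}$ if no set is stable.
3. Project the result onto the unit ball around $\tilde\beta_{\hat{\mathcal S}}$ and transmit it.
4. Let $\hat\beta$ be the average of these reports, with zeros outside $\hat{\mathcal S}$.

## IV. Statistical Robustness and Communication Properties

### A. Communication Needed to Find a Hidden Direction

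**Theorem 1.** *Fix $\lambda\in(0,1)$, $R\ge\sqrt\lambda$, $c_0>0$ and*

$$0<\kappa\le\frac{(1-\lambda^2)^2}{6\lambda R^2}. \tag{5}$$

*Consider model (2)–(3) with $b=\lfloor\kappa d\rfloor$. Let $d\to\infty$, and suppose that $s$ and $B$ satisfy*

$$s^{120}(B+d\log d)=o(d^2). \tag{6}$$

*If a $B$-bit protocol outputs a subset of the sphere of uniform measure at most $e^{-c_0d}$, then the probability that this subset contains $V$ tends to zero. The convergence is uniform over the protocols and the laws in (3). In particular, every unit-vector estimate satisfies $\langle\hat V,V\rangle\to0$ in probability.*

*Proof:* See Appendix A.

For fixed $s$, condition (6) is $B=o(d^2)$, while the entire data set consists of $O(d^2)$ real numbers. The exponent 120 has not been optimized.

The proof has three parts.

1. The information in the transcript is bounded by the total information about $V$ that the batches lose when the transcript is given.
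2. Each loss is estimated by drawing many samples from the node's posterior. These share the $o(d^2)$ cost of the transcript, so the cost per sample is $o(d)$. What remains depends on the posterior means of the $\xi_l$.
3. Small posterior means contribute only higher-order terms, because $\xi_l$ has variance one. Large ones contribute a fraction strictly below one of the information being bounded, which closes the inequality.

The first part is related to the comparison of internal and external information in [21]. The use of many nearly orthogonal samples around a center is inspired by Subag's treatment of spin glasses [22]. We also use Gaussian pinning [23], [24], truncation of likelihood ratios as in [25], and a two-replica second-moment bound as in [26].

### B. A Lower Bound for Distributed Robust Regression

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and $\kappa>0$, and put*

$$\Delta=\min\{\epsilon,\ \epsilon^{3/2}\kappa^{-1/2}\}.$$

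*Let $k\to\infty$ with $p\ge k$, $b=\lfloor\kappa k\rfloor$ and $s^{120}(B+k\log k)=o(k^2)$. For every sequence of $B$-bit protocols there are parameters satisfying Section II-B, and an adversary, such that with probability tending to one:*

1. *the estimate satisfies $|\hat\beta-\beta|^2\ge\Delta/112$;*
2. *if the protocol reports an interval of length at most $\frac1{60}\sqrt{\Delta/k}$ for each active coefficient, fewer than half of these intervals cover their coefficient.*

*This holds even if the support is known.*

*Proof:* See Appendix B.

The adversary does not use the protocol. It treats the rows independently, except that it stops if its budget is exhausted. The second term of $\Delta$ has the scaling of the lower bound for robust mean testing under Huber contamination in [20], evaluated at the size of a single batch. Theorem 2 shows that an error at this single-batch scale persists under every subquadratic exchange among a fixed number of nodes.

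### C. Accuracy of the Two-Stage Procedure

**Theorem 3.** *There are absolute constants $\epsilon_0>0$ and $C$ with the following property. Assume Section II-B, $\epsilon\le\epsilon_0$, $b\ge Ck\log(ep/k)$ and $s\le b$. Algorithm 1 uses two rounds and $O(k\log(np))$ bits per node. With probability at least $0.9$, it has $\hat{\mathcal S}=\mathcal S$ and*

$$|\hat\beta-\beta|^2\le C\Big(\frac kn+\frac{\epsilon k}{b}\log\frac1\epsilon+\epsilon^2\log^2\frac1\epsilon\Big).$$

*Proof:* See Appendix C.

## V. Scenarios and Results

The following results are consequences of the theorems. No simulations are used.

### A. Choice of Batch Size $b$

Fix $\epsilon\le\epsilon_0$, $\kappa$, the ratio $p/k$, and a number of nodes $s\ge\log(ep/k)/(\kappa\epsilon^2)$. Let $b=\lfloor\kappa k\rfloor$ and $k\to\infty$. By (22) below, the depth estimator on the pooled data has squared error $O(\epsilon^2)$.

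**Corollary 1.** *In this scenario:*

1. *If $\kappa>\max\{1/\epsilon,\ C\log(ep/k)\}$, then two rounds and $O(k\log k)$ bits give squared error $O(\epsilon^2\log^2(1/\epsilon))$ with probability at least $0.9$.*
2. *If $\kappa=1/(M\epsilon)$ with $1\le M\le\epsilon^{-2}$, then every protocol with $o(k^2)$ bits has squared error at least $\sqrt M\,\epsilon^2/112$ in the worst case, with probability tending to one.*

*Proof:* Substitute into Theorems 3 and 2. ∎

For small $\epsilon$, the accuracy in the first statement thus requires either quadratic communication or $b\gtrsim k/(\epsilon\log^4(1/\epsilon))$. This is a constraint on the batch size in addition to the two in [1]. Compared with the pooled rate, it becomes more demanding as outliers become rarer.

### B. Repeated Passes over the Data

**Corollary 2.** *Fix $\epsilon\in(0,1/2)$ and an integer $s$, and let $n=s\lfloor\epsilon k\rfloor$. Suppose that a streaming algorithm makes $P$ passes with $M$ bits of memory, where $PM=o(k^2)$. Then its squared error is at least $\epsilon/112$ in the worst case, with probability tending to one.*

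*Proof:* Divide the stream among $s$ nodes. Each node writes the memory state after processing its part, which takes at most $sPM$ bits in total. Apply Theorem 2 with $\kappa=\epsilon$. ∎

Here $n$ can be an arbitrarily large constant multiple of $k$. In that range, Corollary 2 is an unconditional memory counterpart of the statistical query bound in [9].

## VI. Conclusion

With unknown design covariance, a fixed large number of nodes and batches proportional to the model size, interaction cannot cheaply make up for small batches. Above the batch size $k/\epsilon$, and when local support recovery is possible, voting and averaging nearly attain the pooled accuracy. Well below it, that accuracy requires quadratic communication in any number of rounds.

Three questions remain open. Below the threshold, the terms $\epsilon^{3/2}(k/b)^{1/2}$ and $(\epsilon k/b)\log(1/\epsilon)$ in the two bounds do not match. The lower bound allows only a small polynomial number of nodes. Finally, we have not determined whether the τ- and MM-estimators of [1] attain the bound in Theorem 3.

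## Appendix A: Proof of Theorem 1

### A. Preliminaries

Condition on the coins and pad the transcript to exactly $B$ bits. Constants in this appendix depend only on $\lambda,R,\kappa,c_0$. Put

$$\eta=(B+d\log d)/d^2,\qquad \mathcal E=s^2\eta^{1/12}d .$$

By (6), $\mathcal E=o(s^{-8}d)$ and $s\le d^{1/120}$ for large $d$.

Call an event *rare* if its probability is $O(\exp(-d^c))$ for some $c>0$. By Cauchy–Schwarz, a rare event contributes $O(1)$ to the mean of any variable whose second moment is polynomial in $d$.

We use the following standard facts.

- **(S1)** For laws $P,Q$ and a function $T$, $\ \mathbb E_PT\le D(P\|Q)+\log\mathbb E_Qe^T$.
- **(S2)** $\mathbb Ee^{\langle u,V\rangle}\le e^{|u|^2/(2d)}$. For unit $u$ this gives $\mathbb P(\langle u,V\rangle\ge a)\le e^{-a^2d/2}$ and $\mathbb Ee^{3d\langle u,V\rangle^2/8}\le2$. If $u$ is a function of a random variable $U$, then (S1) gives $I(V;U)\ge\mathbb E[\langle u,V\rangle-|u|^2/(2d)]$.
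- **(S3)** If $U_1,\dots,U_m$ are independent given $(Z,W)$, then $I(Z;U_1,\dots,U_m\mid W)\le\sum_jI(Z;U_j\mid W)$.
- **(S4)** An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+x$. If $m\ge d$, its least singular value is at least $\sqrt m-\sqrt d-x$. Each bound fails with probability at most $e^{-x^2/2}$ [27].
- **(S5)** Let $Y_t=\sqrt t\,V+g$, with $g\sim N(0,I_d)$ independent of $(V,U)$. Then [28]
$$\frac{d}{dt}\mathbb E\operatorname{tr}\operatorname{Cov}(V\mid U,Y_t)=-\mathbb E\|\operatorname{Cov}(V\mid U,Y_t)\|_F^2 .$$

Let $X_i$ be the matrix at node $i$, let $P_v^i$ be its law given $V=v$, and let $\mathsf G$ be the standard Gaussian law on $b\times d$ matrices. Write $\nu_l$ for the density of $\xi_l$ and $\varphi$ for the standard normal density. The quantity

$$K_i=D(P_v^i\|\mathsf G)=\sum_{l\text{ at node }i}D(\nu_l\|\varphi)=O(d)$$

bounds both $I(X_i;V)$ and $D(P_{X_i}\|\mathsf G)$.

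Put $L=1+R^2$ and $\Lambda_l(\theta)=\log\mathbb Ee^{\theta\xi_l}$. Direct differentiation, Hoeffding's lemma and Taylor's formula give

$$|(\log\nu_l)'(x)|\le C(1+|x|),\qquad \Lambda_l(\theta)\le\frac{L\theta^2}2,\qquad \Lambda_l(\theta)\le\frac{\theta^2}2+C_2|\theta|^3\ \text{ for }|\theta|\le1. \tag{7}$$

By (2) and (S4), $\mathbb E\|X_i\|^4=O(d^2)$, and $\|X_i\|^2\le C_1d$ outside a rare event.

There is also $c_2>0$ such that, outside a rare event, every set $T$ of at most $c_2d/s$ rows of the pooled matrix satisfies

$$\|X_T\|^2\le\Big(1+\frac1{2L}\Big)d. \tag{8}$$

Indeed, for a fixed set of $j$ rows, $\|X_T\|\le\sqrt d+(R+2)\sqrt j+2x$ with probability at least $1-2e^{-x^2/2}$. Take $x$ to be a small multiple of $\sqrt d$ and $j=\lfloor c_2d/s\rfloor$. The logarithm of the number of sets is at most $j\log(en/j)$. This is at most $x^2/4$ for small $c_2$, uniformly in $s$, and a union bound proves (8).

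Choose $\delta=c_3/s\le1$ and then $q=c_4/s^4\le1/2$, with constants small enough that

$$2C_1s(q+C_2\delta)\le\frac1{4L},\qquad \frac{sC_1q}{\delta^2}\le\frac{c_2}s. \tag{9}$$

### B. A Single Node Cannot Locate the Direction

**Lemma 1.** *There is $c_1>0$ such that, for $0<a\le1$,*

$$\mathbb E\sup_{|u|=1}\mathbb P(\langle V,u\rangle\ge a\mid X_i)\le3a^{-1}e^{-c_1a^4d}.$$

*Proof:* Let $\mathcal L_{\zeta,v}$ be the density of $X_i$ given $(\zeta,V=v)$ with respect to $\mathsf G$, and let $Z$ be its prior average. Draw $(\zeta',V')$ from the posterior given $X_i$, conditionally independently of $(\zeta,V)$. The joint density, relative to $\mathsf G$ and two independent priors, is $\mathcal L_{\zeta,V}\mathcal L_{\zeta',V'}/Z$.

The $m$th Hermite moment of $N(\zeta_l,1-\lambda)$ is $\lambda^{m/2}\mathrm{He}_m(\zeta_l/\sqrt\lambda)$. With $r=\langle v,v'\rangle$, Mehler's formula therefore gives

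$$\int\mathcal L_{\zeta,v}\mathcal L_{\zeta',v'}\,d\mathsf G=(1-\lambda^2r^2)^{-b/2}\exp\Big\{\frac{2r\langle\zeta,\zeta'\rangle-\lambda r^2(|\zeta|^2+|\zeta'|^2)}{2(1-\lambda^2r^2)}\Big\}.$$

Suppose that $|\zeta'|^2\le2\lambda b$. Drop the negative term and average over $\zeta$ using Hoeffding's lemma. Since $\lambda\le R^2$, condition (5) bounds the result by

$$\exp\Big\{\frac{3\lambda R^2br^2}{2(1-\lambda^2)^2}\Big\}\le e^{dr^2/4}.$$

We have $\mathbb P(|\zeta'|^2>2\lambda b)\le e^{-cd}$ and $\mathbb P(Z\le e^{-x})\le e^{-x}$. Under independent priors, (S2) gives $\mathbb E[e^{dr^2/4}\mathbf 1\{r\ge a^2/2\}]\le2e^{-a^4d/32}$. Taking $x=a^4d/64$,

$$\mathbb P(\langle V,V'\rangle\ge a^2/2)\le e^{-cd}+3e^{-a^4d/64}.$$

Now suppose that a cap $\{\langle\cdot,u\rangle\ge a\}$ has posterior mass $\mu$. Two independent posterior samples conditioned on the cap have mean inner product at least $a^2$. Their inner product is thus at least $a^2/2$ with probability at least $a^2/2$. Hence

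$$\mu^2\le2a^{-2}\,\mathbb P(\langle V,V'\rangle\ge a^2/2\mid X_i).$$

Take the supremum over $u$ and apply Jensen's inequality. ∎

Set $\rho=\min\{c_1q^2/32,\ c_0/2\}$. Then $\rho\ge cs^{-8}$, so $\mathcal E=o(\rho d)$.

### C. Stopping the Protocol

Let $\Pi_r$ be the first $r$ bits. For a string $\pi$ of length $r$,

$$\{\Pi_r=\pi\}=\bigcap_i\{X_i\in A_i(\pi)\},$$

where $A_i(\pi)$ is the set of inputs that produce the bits of node $i$ in $\pi$. We consider only strings of positive probability.

Let $S_i(\pi)$ be the product of $\mathbb P(\text{bit}\mid\text{earlier bits})$ over the bits that node $i$ writes in $\pi$. Then $\mathbb P(\Pi_r=\pi)=\prod_iS_i(\pi)$. Define

$$J_{r,i}=\log\frac{P_V^i(A_i(\Pi_r))}{S_i(\Pi_r)},\qquad J_r=\sum_iJ_{r,i}=\log\frac{\mathbb P(\Pi_r\mid V)}{\mathbb P(\Pi_r)}.$$

Both $e^{-J_{r,i}}$ and $e^{-J_r}$ are nonnegative supermartingales for the filtration generated by $(V,\Pi_r)$, and both start at one. Each increment of $J_r$ is at most $-\log\mathbb P(\text{bit}\mid\text{earlier bits})$. The probability that some increment exceeds $\sqrt d$ is therefore at most $2Be^{-\sqrt d}$.

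Let $\tau$ be the first $r$ with $J_r>\rho d$, or $B$ if there is none. By the maximal inequality, $\mathbb E\max(-J_\tau,0)\le1$, and outside a rare event

$$J_\tau\le\rho d+\sqrt d,\qquad J_{\tau,i}\ge-\sqrt d\quad\text{for all }i. \tag{10}$$

We also need the kernel

$$Q_i(\pi\mid x)=\mathbf 1\{x\in A_i(\pi)\}\prod_{j\ne i}S_j(\pi).$$

It describes a run in which node $i$ holds $x$ and every other bit is drawn from its marginal law given the earlier bits. Its sum over strings of a given length is at most one, so

$$\sum_\pi Q_i(\pi\mid x)\le B+1. \tag{11}$$

Integrating (S5) over $[0,\eta^{1/3}d]$ and summing over the nodes shows that some $t\le\eta^{1/3}d$ has the following property. With

$$W=(\Pi_\tau,Y_t),\qquad m_i=\mathbb E[V\mid X_i,W],\qquad \Omega_i=\operatorname{Cov}(V\mid X_i,W),$$

we have

$$\sum_i\mathbb E\|\Omega_i\|_F^2\le\frac{s}{\eta^{1/3}d}. \tag{12}$$

The Gaussian channel satisfies $I(V;Y_t)\le t/2$.

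The stopping decision depends only on $V$ and the transcript. Hence, given $(V,W)$, the matrices $X_i$ are independent, with laws $P_V^i(\cdot\mid A_i(\Pi_\tau))$.

**Lemma 2.** *We have*

$$I(V;W)\le\mathbb EJ_\tau+O(\mathcal E),\qquad \mathbb EJ_\tau\le\sum_i\big[K_i-I(X_i;V\mid W)\big]+O(\mathcal E).$$

*Proof:* The weights $\prod_iS_i(\pi)/(B+1)$ form a probability law on strings of length at most $B$. Using it as a reference law gives $I(V;\Pi_\tau)\le\mathbb EJ_\tau+\log(B+1)$. Adding $Y_t$ costs at most $t/2$. This proves the first bound.

The conditional law of $X_i$ gives

$$I(X_i;W\mid V)=-\mathbb E\log P_V^i(A_i(\Pi_\tau)).$$

Apply (S1) to the law of $(X_i,\Pi_\tau)$ and the product of its marginals, with $e^T=\mathbf 1\{x\in A_i(\pi)\}/S_i(\pi)$. Since $\mathbb P(\Pi_\tau=\pi)\le\prod_jS_j(\pi)$, inequality (11) yields

$$I(X_i;W)\ge-\mathbb E\log S_i(\Pi_\tau)-\log(B+1).$$

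Subtracting and using the chain rule,

$$\mathbb EJ_{\tau,i}-\log(B+1)\le I(X_i;W)-I(X_i;W\mid V)=I(X_i;V)-I(X_i;V\mid W).$$

Sum over $i$. ∎

**Lemma 3.** *The event $|m_i|^2>q$ is rare.*

*Proof:* Given $(X_i,V)$, the density of $W$ at $(\pi,y)$ is at most

$$Q_i(\pi\mid X_i)\,\varphi_d(y)\exp\{J_\tau-J_{\tau,i}+\sqrt t\langle V,y\rangle-t/2\},$$

where $\varphi_d$ is the standard Gaussian density on $\mathbb R^d$. By (10), the exponent is at most $\rho d+t+3\sqrt d$ outside a rare event.

Let $u=m_i/|m_i|$, with any fixed unit vector if $m_i=0$, and put $a=\sqrt q/2$. The vector $u$ is a function of $(X_i,W)$. Thus (11) and Lemma 1 bound $\mathbb P(\langle V,u\rangle\ge a)$ by the probability of a rare event plus

$$3a^{-1}(B+1)\exp\{\rho d+t+3\sqrt d-c_1a^4d\}.$$

We have $c_1a^4\ge2\rho$ and $t+\sqrt d=o(\rho d)$, so $\{\langle V,u\rangle\ge a\}$ is rare.

Given $(X_i,W)$, the variable $\langle V,u\rangle\le1$ has mean $|m_i|$. If $|m_i|>2a$, it is at least $a$ with conditional probability at least $a$. Therefore $\mathbb P(|m_i|>2a)\le a^{-1}\mathbb P(\langle V,u\rangle\ge a)$. ∎

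### D. Information Retained by a Node

For the analysis, we give each node one more message.

Round the coordinates of $m_i$ toward zero to multiples of $d^{-2}$, and call the result $\hat m_i$. Put $z_i=X_i\hat m_i$. If $|\hat m_i|^2\le q$ and $\|X_i\|^2\le C_1d$, let $h_i$ be $z_i$ with all entries of modulus at most $\delta$ set to zero. Otherwise let $h_i=0$.

Let $\hat w_i$ be $X_i^Th_i$, rounded in the same way, and set $M_i=(\hat m_i,\hat w_i)$. This message is a function of $(X_i,W)$ and has $O(d\log d)$ bits.

**Lemma 4.** *For each node,*

$$K_i-I(X_i;V\mid W,M_i)\le(q+C_2\delta)\,\mathbb E|z_i|^2+\frac12\Big(1-\frac1L\Big)\mathbb E|h_i|^2+O(\mathcal E/s).$$

*Proof:* Drop the index $i$. Write $F=(W,M)$, $\mathcal G=\{|\hat m|^2\le q\}$ and $a=(1-|\hat m|^2)^{1/2}$. The event $\mathcal G$ is determined by $F$, and its complement is rare by Lemma 3. Also $I(X;F)=O(\eta d^2+t)$.

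*Step 1: posterior samples.* Let $N=\lceil\eta^{2/3}d\rceil$. Given $(X,W)$, draw $V_1,\dots,V_N$ independently from the posterior of $V$. Each $(X,F,V_j)$ has the law of $(X,F,V)$.

Let $P$ be the law of $(X,F,V_1,\dots,V_N)$. Let $Q$ be the law under which $(F,V_1,\dots,V_N)$ is unchanged and $X\sim\mathsf G$ is independent of it. The chain rule and (S3) give

$$\frac1ND(P\|Q)\le\frac{K+I(X;F)}N+I(X;V\mid F)\le I(X;V\mid F)+O(\mathcal E/s). \tag{13}$$

*Step 2: an orthonormal frame.* Let $H_j$ be the orthogonal projection onto the span of $\hat m,V_1,\dots,V_{j-1}$. Let $e_j$ be the unit vector along $(I-H_j)V_j$. This vector is nonzero almost surely, because the posterior has a density on the sphere. The $e_j$ are orthonormal and orthogonal to $\hat m$, and they are functions of $(F,V_1,\dots,V_N)$.

By (12),

$$\mathbb E|H_j(V_j-m)|^2=\mathbb E\operatorname{tr}(H_j\Omega)\le\sqrt N\,\mathbb E\|\Omega\|_F=O(s^{1/2}\eta^{1/6}).$$

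The same bound holds for $\mathbb E|H_jV_j-\hat m|^2$. Now $V_j=H_jV_j+(1-|H_jV_j|^2)^{1/2}e_j$, and $a^2\ge1/2$ on $\mathcal G$. Consequently

$$\mathbb E\big[\mathbf 1_{\mathcal G}|\hat m+ae_j-V_j|^2\big]=O(s^{1/2}\eta^{1/6}). \tag{14}$$

*Step 3: a normalized test function.* Put $\theta_l=z_l$ if $|z_l|\le\delta$, and $\theta_l=z_l/L$ otherwise. For $x\in\mathbb R^b$ define

$$f(x)=\sum_l\log\frac{\nu_l(x_l)\exp\{\theta_lx_l-\Lambda_l(\theta_l)\}}{a^{-1}\varphi((x_l-z_l)/a)}.$$

Each numerator is a probability density. Under $Q$, given $(F,V_1,\dots,V_N)$ and $z=X\hat m$, the vectors $X(\hat m+ae_j)$ are independent $N(z,a^2I_b)$. Hence

$$T=\mathbf 1_{\mathcal G}\sum_{j=1}^Nf\big(X(\hat m+ae_j)\big)$$

satisfies $\mathbb E_Qe^T=1$.

On $\mathcal G$, (7) gives $|\nabla f(x)|\le C(\sqrt b+|x|+|z|)$. Replacing $\hat m+ae_j$ by $V_j$ therefore changes a summand by at most

$$C(\sqrt b+\|X\|)\,\|X\|\,|\hat m+ae_j-V_j|.$$

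By (14) and Cauchy–Schwarz, the mean of this change on $\mathcal G$ is $O(s^{1/4}\eta^{1/12}d)$. Now (S1) and (13) give, with $\xi=XV$,

$$I(X;V\mid F)\ge\mathbb E[\mathbf 1_{\mathcal G}f(\xi)]-O(\mathcal E/s). \tag{15}$$

*Step 4: evaluation.* Expanding the definition,

$$f(\xi)=\sum_l\log\frac{\nu_l(\xi_l)}{\varphi(\xi_l)}+\sum_l[\theta_l\xi_l-\Lambda_l(\theta_l)]+\frac{|\xi-z|^2}{2a^2}-\frac{|\xi|^2}2+b\log a.$$

The first sum has mean $K+O(1)$ on $\mathcal G$.

We have $\mathbb E[\xi\mid X,W]=Xm$, and $z,\theta,a,\mathcal G$ are determined by $(X,W)$. In the terms linear in $\xi$, we may therefore replace $\xi$ by $z$ at a rounding cost of $O(1)$.

The $\xi_l$ are independent with second moment one, so replacing $|\xi|^2$ by $b$ costs $O(\sqrt d)$. Finally, $\frac1{2a^2}-\frac12+\log a\ge0$. These observations give

$$\mathbb E[\mathbf 1_{\mathcal G}f(\xi)]\ge K-\mathbb E\,\mathbf 1_{\mathcal G}\Big\{\frac{|z|^2}{2a^2}-\sum_l[\theta_lz_l-\Lambda_l(\theta_l)]\Big\}-O(\sqrt d). \tag{16}$$

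On $\mathcal G$, $1/(2a^2)\le\frac12+q$. By (7),

$$\theta_lz_l-\Lambda_l(\theta_l)\ge\begin{cases}(\frac12-C_2\delta)z_l^2,&|z_l|\le\delta,\\[2pt] z_l^2/(2L),&|z_l|>\delta.\end{cases}$$

Outside the rare event $\|X\|^2>C_1d$, the expression in braces in (16) is thus at most $(q+C_2\delta)|z|^2+\frac12(1-1/L)|h|^2$ on $\mathcal G$. Combining this with (15) proves the lemma. ∎

### E. Closing the Inequality

Define

$$\mathcal I=I(V;W,M_1,\dots,M_s),\qquad \Gamma=\sum_i\big[K_i-I(X_i;V\mid W,M_i)\big].$$

The $M_i$ are independent given $(V,W)$. Since $M_i$ is a function of $(X_i,W)$,

$$I(V;M_i\mid W)=I(X_i;V\mid W)-I(X_i;V\mid W,M_i)\ge0.$$

Therefore (S3) and Lemma 2 give

$$\mathcal I\le\Gamma+O(\mathcal E),\qquad \mathbb EJ_\tau\le\Gamma+O(\mathcal E). \tag{17}$$

We next bound both terms of Lemma 4 by $\mathcal I$.

Rounding toward zero ensures $\langle\hat m_i,m_i\rangle\ge|\hat m_i|^2$. Taking $u=d\hat m_i$ in (S2) gives $\mathcal I\ge\frac d2\mathbb E|\hat m_i|^2$. Hence

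$$\sum_i\mathbb E|z_i|^2\le2C_1s\,\mathcal I+O(s). \tag{18}$$

Put $\mathcal H=\sum_i\mathbb E|h_i|^2$ and $w=\sum_iX_i^Th_i$. Conditioning the $i$th summand on $(X_i,W)$ gives

$$\mathbb E\langle w,V\rangle=\sum_i\mathbb E\langle h_i,X_im_i\rangle=\mathcal H+O(s).$$

Each $h_i$ has at most $C_1qd/\delta^2$ nonzero entries. By (9), they have at most $c_2d/s$ nonzero entries together. Thus (8) gives

$$\mathbb E|w|^2\le\Big(1+\frac1{2L}\Big)d\,\mathcal H+O(1).$$

Apply (S2) with $u=(1+\frac1{2L})^{-1}\sum_i\hat w_i$. After allowing for rounding,

$$\mathcal H\le2\Big(1+\frac1{2L}\Big)\mathcal I+O(s). \tag{19}$$

Sum Lemma 4 over the nodes and use (9), (18) and (19):

$$\Gamma\le\Big[\frac1{4L}+\Big(1-\frac1L\Big)\Big(1+\frac1{2L}\Big)\Big]\mathcal I+O(\mathcal E)\le\Big(1-\frac1{4L}\Big)\mathcal I+O(\mathcal E).$$

Together with (17), this shows that $\mathcal I$, $\Gamma$ and $\mathbb EJ_\tau$ are at most $O(\mathcal E)=o(\rho d)$. Markov's inequality now gives

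$$\mathbb P(J_B>\rho d)\le\mathbb P(J_\tau>\rho d)\le\frac{\mathbb EJ_\tau+1}{\rho d}\to0.$$

Finally, $e^{J_B}$ is the density of the law of $(V,\Pi)$ relative to the product of its marginals. An output set of uniform measure at most $e^{-c_0d}$ therefore contains $V$ with probability at most

$$\mathbb P(J_B>\rho d)+e^{(\rho-c_0)d}\to0.$$

Every bound used is uniform over the protocols and the laws in (3). The statement about $\hat V$ follows by applying the result to the sets $\{v:|\langle\hat V,v\rangle|\ge a\}$ and using (S2). ∎

## Appendix B: Proof of Theorem 2

As in [9], we arrange that the predictors follow a hidden-direction model given the response. Set $d=k$ and

$$\lambda=\min\Big\{\frac12,\sqrt{\frac{\epsilon}{48\kappa}}\Big\},\qquad \alpha^2=\frac{\epsilon\lambda}4,\qquad R^2=\frac{4\lambda}\epsilon .$$

Then $\kappa\lambda R^2\le1/12$, which implies (5). Also $\alpha^2\ge\Delta/28$.

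### A. Clean Rows

Let $y\sim N(0,1)$ and

$$x\mid y\sim N(\alpha yV,\ I-\lambda VV^T). \tag{20}$$

Given $V$, this is a Gaussian linear model with

$$\Sigma=I-(\lambda-\alpha^2)VV^T,\qquad \beta=\alpha'V,\qquad \sigma^2=\frac{1-\lambda}{1-\lambda+\alpha^2},$$

where $\alpha'=\alpha/(1-\lambda+\alpha^2)\in[\alpha,1/2]$. The first assumption of Section II-B holds.

### B. Contaminated Rows

Put $\pi(y)=\epsilon(1+y^2)/4$, so that $\alpha^2y^2\le\lambda\pi(y)$. We define a variable $\zeta$ given $y$.

If $\pi=\pi(y)\le1$, let $r>0$ satisfy $r^2=[\lambda-(1-\pi)\alpha^2y^2]/\pi$, and take

$$\zeta=\begin{cases}\alpha y&\text{with probability }1-\pi,\\[2pt] \pm r&\text{with probability }\dfrac\pi2\mp\dfrac{(1-\pi)\alpha y}{2r}.\end{cases} \tag{21}$$

These probabilities are nonnegative exactly when $(1-\pi)\alpha^2y^2\le\lambda\pi$, which holds. If $\pi(y)>1$, take $\zeta=\pm\sqrt\lambda$ with equal probabilities. In both cases, given $y$, the variable $\zeta$ has mean zero, variance $\lambda$ and modulus at most $R$.

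In the first branch of (21), the adversary keeps the clean row. In every other case it redraws $x$ from $N(\zeta V,I-\lambda VV^T)$. Given all the responses, the resulting predictors follow (2)–(3).

Rows are changed independently, each with probability at most $\mathbb E\pi(y)=\epsilon/2$. Stopping at the budget $\epsilon n$ therefore alters the law of the data by $o(1)$ in total variation.

To meet the second assumption of Section II-B, add $2\sum_{j\le k}x_j$ to the response of every clean and observed row. Then append $p-k$ independent standard Gaussian predictors. The nodes can perform both operations themselves, and unchanged rows remain unchanged. The active coefficients become $2+\alpha'V_j\in[3/2,5/2]$.

Theorem 1 applies conditionally on the original responses and the appended predictors. Its uniformity allows us to average over them.

### C. Estimates and Intervals

If $|\hat\beta-\beta|^2<\Delta/112\le\alpha'^2/4$, then $V$ lies in a ball of radius $1/2$ determined by the output. The part of the sphere inside such a ball has diameter at most one. It lies in a cap $\{\langle\cdot,u\rangle\ge1/2\}$, whose measure is at most $e^{-d/8}$. By Theorem 1, this event has probability tending to zero.

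The intervals in the second statement correspond to intervals of length at most $0.1/\sqrt d$ for the coordinates of $V$. Any $m=\lceil d/2\rceil$ coordinates of $V$ have joint density at most

$$\frac{\Gamma(d/2)}{\pi^{m/2}\,\Gamma((d-m)/2)}\le\Big(\frac d{2\pi}\Big)^{m/2},$$

where $\Gamma$ and $\pi$ now have their usual meanings. The set of directions with at least $m$ covered coordinates thus has measure at most $2^d(0.04)^m\le0.4^d$. Theorem 1 applies again.

Both conclusions hold with probability tending to one on average over $V$. They therefore hold for some fixed sequence of directions. ∎

## Appendix C: Proof of Theorem 3

### A. Stage I

The sets counted in (4) are determined by the signs of two sparse linear forms. They form a class of VC dimension $O(k\log(ep/k))$. On $m$ clean rows, their empirical frequencies are therefore uniformly within

$$D_m=C\sqrt{k\log(ep/k)/m}+x$$

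of their probabilities, except with probability $2e^{-2mx^2}$.

At $\gamma=\beta$, all these probabilities are at least $1/2$. For $\gamma\ne\beta$ and $u=\gamma-\beta$, the probability is $\frac12-\frac1\pi\arctan(|\Sigma^{1/2}u|/\sigma)$. If a fraction $f$ of the rows is replaced, every maximizer $\hat\gamma$ thus satisfies

$$\arctan\big(|\Sigma^{1/2}(\hat\gamma-\beta)|/\sigma\big)\le2\pi(f+D_m).$$

In particular,

$$|\hat\gamma-\beta|\le10(f+D_m)\qquad\text{whenever }f+D_m\le0.01. \tag{22}$$

Take $\epsilon_0=0.001$. At least four fifths of the nodes have $f\le0.005$. For large $C$, the deviation bound holds at all $s\le b$ nodes with $D_b\le0.005$, with probability at least $0.99$.

The rounded reports of those four fifths are then within $1/8$ of $\beta$. They are $k$-sparse, so their support is exactly $\mathcal S$. It follows that $\hat{\mathcal S}=\mathcal S$ and $|\tilde\beta-\beta|\le3/8$.

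### B. Stage II

Consider the clean data of node $i$ restricted to $\mathcal S$. Denote the design by $X$, the least-squares estimate by $\beta_i^\circ$ and the residual vector by $e$. Given $X$, the vector $e$ is centered Gaussian with covariance at most $I$.

By (S4), Gaussian concentration and a union bound, the following hold at all nodes with probability at least $0.99$. The least singular value of $X$ is at least $0.6\sqrt b$, and $|\beta_i^\circ-\beta_{\mathcal S}|\le1/2$. Every set $T$ of $j\ge1$ rows satisfies

$$\|X_T\|\le C'\big(\sqrt k+\sqrt{j\log(eb/j)}\big),\qquad |e_T|\le C'\sqrt{j\log(eb/j)}.$$

For the last two bounds, a large absolute constant $C'$ makes the failure probability per node at most $2\sum_je^{-4j\log(eb/j)}\le2b^{-3}$.

Choose $c_\omega$ small and $C$ large, so that $\|X_T\|\le0.3\sqrt b$ whenever $j\le2c_\omega b$. Then $X_{T^c}^TX_{T^c}\succeq(b/4)I$. Deleting the rows $T$ changes the estimate by $-(X_{T^c}^TX_{T^c})^{-1}X_T^Te_T$. This has norm at most $\omega(j)$ if $C_\omega=4C'^2$.

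Let node $i$ have $j_i$ replaced rows. If $j_i\le c_\omega b$, the triangle inequality shows that its unchanged rows form a stable set. A largest stable set $U$ then contains at least $b-2j_i$ unchanged rows. Comparing $\mathrm{LS}(U)$ and $\beta_i^\circ$ with the estimate from those rows gives

$$|\mathrm{LS}(U)-\beta_i^\circ|\le3\omega(2j_i)\le6\omega(j_i).$$

The projection does not increase this distance, since the ball contains $\beta_i^\circ$. If $j_i>c_\omega b$, the projected report is within distance $2=O(\omega(j_i))$ of $\beta_i^\circ$.

The function $\omega$ is increasing and concave on $[0,b]$, and the average of the $j_i$ is at most $\epsilon b$. Hence

$$\Big|\hat\beta_{\mathcal S}-\frac1s\sum_i\beta_i^\circ\Big|=O\big(\omega(\epsilon b)+\sqrt k/n\big).$$

The $\beta_i^\circ$ are independent and unbiased, with mean squared error at most $2k/(b-k-1)$. By Markov's inequality, their average has squared error $O(k/n)$ with probability at least $0.99$. Combining the last two bounds proves the error estimate.

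Each of the two messages contains $O(k)$ indices and rounded coordinates of size $O(n)$, which gives the stated number of bits. ∎
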